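# Revision of cost estimates in inverse non-stationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse optimization in a non-stationary Markov decision process seeks the costs nearest to given ones that make an observed policy optimal. When the model and the policy arrive one period at a time, earlier cost estimates must be revised. We ask how small the total revision over $N$ periods can be kept, relative to the optimal inverse distance. For discount factor $\lambda$, weights $\rho^n$, and sufficiently loose cost bounds, we find three regimes. Up to factors polynomial in the numbers of states and actions, the best ratio is bounded if $\rho>\lambda$, between $\log N$ and $\log^2N$ if $\rho=\lambda$, and polynomial in $N$ if $\rho<\lambda$. The polynomial lower bound uses $O(\log N)$ states. Solving each truncation to optimality has a worst-case ratio of order $N$ in all three regimes.

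**Keywords:** inverse optimization; non-stationary Markov decision processes; competitive analysis; convex body chasing

## 1 Introduction

Inverse optimization modifies the costs of an optimization problem as little as possible so that a given solution becomes optimal. Ahuja and Orlin [1] treated finite linear programs, and Erkin et al. [11] treated stationary Markov decision processes (MDPs). Ghate [14] extended the weighted absolute sum formulation to countably infinite linear programs and applied it to non-stationary MDPs. See [17] for infinite networks and [8] for a survey. Ghate's algorithm solves longer and longer truncations of the inverse problem. Their optimal values converge to the optimal distance $R$, and every accumulation point of their solutions is optimal.

The $N$th truncation uses only the first $N$ periods of data, so the algorithm can run while the policy is being observed. However, each new period may overturn the costs imputed to all earlier periods. This matters when the estimates are reported or acted upon. We therefore ask whether estimates that explain all observations so far can be maintained with a total revision comparable to $R$. We also ask how the answer depends on the weights, which [14] leaves to the decision-maker. We are not aware of earlier work on these questions. Online inverse optimization, as in [3], instead measures the regret of decisions made with an estimated cost.

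Our question is an instance of nested convex body chasing [6, 12]. In the absolute sum norm on $\mathbb R^D$, the competitive ratio of that problem is of order $\sqrt D$ [6, 9]. With $S$ states and $A$ actions, we have $D=NSA$, so these results give bounds polynomial in the horizon. Logarithmic ratios are known for covering constraints [7, 15], and for mixed packing and covering constraints when a small violation is allowed [4]. The difficulty here is that optimality of a policy involves equalities and coefficients of both signs, and we require it exactly.

We show that, for weights $\rho^n$, the answer is governed by the comparison of $\rho$ with the discount factor $\lambda$. The table gives our bounds on the best worst-case ratio of total revision to $R$. The lower bounds hold for large $N$ and use two actions. The first two upper bounds assume that the bound on the imputed costs is at least $4/(1-\lambda)$ times the bound on the nominal costs.

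| Weights | Upper bound | Lower bound |
|---|---|---|
| $\rho>\lambda$ | $8SA\ln(S+2)\,\frac{\rho}{\rho-\lambda}$ | $\Omega\big(\log\frac{\rho}{\rho-\lambda}\big)$ as $\rho\downarrow\lambda$, with $S=5$ |
| $\rho=\lambda$ | $O(S^3A\log^2(NSA))$ | $\Omega(\log N)$, with $S=5$ |
| $\rho<\lambda$ | $O\big(\sqrt{N\log(NSA)}\big)$ | $\Omega(\log N)$ with $S=5$; $N^{1/7}$ with $S=\lceil2\log_2N\rceil$ |

In particular, a guarantee independent of the horizon exists for every $S$ and $A$ exactly when $\rho>\lambda$. Solving the truncations to optimality can have a ratio of order $N$ for every $\rho$, already with three states. Our rules can also be made to converge, along the whole sequence, to a cost whose distance is within any prescribed factor $1+\varepsilon$ of $R$. Borrowed tools are credited where they are used. All proofs appear in the supplementary material after Section 7.

## 2 Review of inverse optimization in non-stationary MDPs

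There are $S$ states, $A\ge2$ actions, and a discount factor $0<\lambda<1$. Put $B\triangleq1/(1-\lambda)$, so that $1+\lambda B=B$. An *instance* consists of transition probabilities $p_n(s'|s,a)$, nominal costs $c_n(s,a)$, and a deterministic Markovian policy $\pi_n(s)$, for $n=1,2,\ldots$.

A triple $j=(n,s,a)$ is *basic* if $a=\pi_n(s)$. Let $J_N$ be the set of triples with $n\le N$. For vectors $y_n\in\mathbb R^S$, define
$$(My)_n(s,a)\triangleq y_n(s)-\lambda\sum_{s'}p_n(s'|s,a)\,y_{n+1}(s').$$

We use positive, summable weights $w_n$ that depend only on the period, and write
$$\|d\|_w\triangleq\sum_{n,s,a}w_n|d_n(s,a)|,\qquad \delta_n(d)\triangleq w_n\sum_{s,a}|d_n(s,a)-c_n(s,a)|.$$
Given a bound $\bar c\ge\sup_j|c_j|$, the inverse problem is
$$\begin{aligned}(\mathrm{INV})\qquad R=\min\ &\|d-c\|_w\\ &(My)_j=d_j,\quad j\text{ basic},\\ &(My)_j\le d_j,\quad j\text{ non-basic},\\ &|d_j|\le\bar c,\quad \|y_n\|_\infty\le\bar cB,\quad\text{for all }j,n.\end{aligned}$$

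Its truncation $(\mathrm{INV}^N)$ keeps the variables $y_1,\ldots,y_{N+1}$ with their bounds, and the constraints indexed by $J_N$. We pad its costs by setting $d_n=c_n$ for $n>N$. Let $\mathcal D_N$ be the convex set of its feasible costs, and let $R_N$ be its optimal value.

**Theorem 2.1. Convergence of truncations:** (Ghate [14]) *A cost bounded by $\bar c$ makes $\pi$ optimal from every state in every period if and only if it is feasible to $(\mathrm{INV})$. Problems $(\mathrm{INV})$ and $(\mathrm{INV}^N)$ have optimal solutions. Feasible solutions of $(\mathrm{INV})$ and of $(\mathrm{INV}^{N+1})$ truncate to feasible solutions of $(\mathrm{INV}^N)$. Finally, $R_N\uparrow R$.*

## 3 Revision problem formulation

The bound $\bar c$ provides compactness in [14]. Throughout, we normalize the nominal costs and take this bound to be loose.

**Assumption 3.1.** *We have $|c_j|\le1$ for all $j$, and $\bar c\ge4B$.*

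A *rule* knows $S$, $A$, $\lambda$, $\bar c$ and the weights. After seeing $(p_n,c_n,\pi_n)$ for $n\le N$, it reports an estimate $d^N\in\mathcal D_N$. With $d^0\triangleq c$, its *total revision* is
$$\mathrm{Rev}_N\triangleq\sum_{n=1}^N\|d^n-d^{n-1}\|_w .$$
Its *ratio* at horizon $N$ is the least $C$ such that $\mathrm{Rev}_N\le CR$ on all instances.

A planner who knew the future would achieve ratio at most one by reporting truncations of an optimal solution. Randomization does not help a rule, because its expected estimates are feasible and have no more than its expected revision.

Our first lemma allows a rule to restart with new parameters.

**Lemma 3.2.** *Suppose a rule follows auxiliary rules on consecutive intervals of periods, simulating each from period 1. If the $i$th auxiliary rule has total revision at most $b_i$ at the end of its interval, then the combined rule has total revision at most $2\sum_ib_i$.*

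Next, any rule can be turned into a convergent approximation method for $(\mathrm{INV})$.

**Proposition 3.3.** *For every rule and every $\varepsilon>0$, there is a rule whose total revision is at most $2\,\mathrm{Rev}_N+(1+\varepsilon)R$ for all $N$. Its estimates converge in $\|\cdot\|_w$ to a feasible cost $d$ of $(\mathrm{INV})$ with $\|d-c\|_w\le(1+\varepsilon)R$.*

A standard strong convexity argument, which uses only the nesting of the constraints, gives a baseline.

**Proposition 3.4.** *For any weights, there is a rule with ratio $O\big(\sqrt{N\log(NSA)}\big)$ at every horizon $N$. The implied constant is absolute.*

## 4 A rule with bounded revision

For $v\in[-B,B]^S$, let $y^{N,v}$ be the cost-to-go of $\pi$ under $c$ with terminal value $y_{N+1}=v$. On $J_N$, define
$$g^{N,v}\triangleq My^{N,v}-c.$$
This array is affine in $v$ and vanishes on basic triples. The entries of $y^{N,v}$ are bounded by $B$, and those of $g^{N,v}$ by $2B$.

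Let $y^\pi$ be the infinite-horizon cost-to-go of $\pi$ under $c$, and put $g^\pi\triangleq My^\pi-c$. On $J_N$, this equals $g^{N,v}$ with $v=y^\pi_{N+1}$. Define
$$H\triangleq\sup_m\frac1{w_m}\sum_{n=1}^m\lambda^{m-n}w_n .$$
For $w_n=\rho^n$ with $\rho>\lambda$, we have $H=\rho/(\rho-\lambda)$. The constant $H$ is also finite for weights such as $n^{-2}$.

**Lemma 4.1.** *Let $(y,d)$ be optimal to $(\mathrm{INV})$, and put $h=y-y^\pi$. Then*
$$\|h_n\|_\infty\le\sum_{m\ge n}\lambda^{m-n}\delta_m(d)/w_m .$$
*If $H<\infty$, then $\|(g^\pi)^+\|_w\le2SAHR$.*

When $H$ is finite, we can thus afford to do nothing but raise non-basic costs. Let $\Xi_N$ be the set of arrays $\xi$, indexed by the non-basic triples of $J_N$, for which some $v\in[-B,B]^S$ satisfies $g^{N,v}_j\le\xi_j$ on all these triples.

**Lemma 4.2.** *The set $\Xi_N$ is described by finitely many inequalities $\sum_j\alpha_j\xi_j\ge b$, in each of which $\alpha$ is non-negative and has at most $S+1$ non-zero entries.*

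**Theorem 4.3. Bounded revision:** *Suppose Assumption 3.1 holds and $H<\infty$. Then there is a rule with ratio at most $8SAH\ln(S+2)$ at every horizon.*

The rule applies the online covering method of [7, 15] to the inequalities in Lemma 4.2. That method's guarantee depends on the number of variables in a constraint. Helly's theorem bounds this number independently of $N$, because the unknown future acts on the past only through $v$.

## 5 A rule for the critical weights

Now let $w_n=\lambda^n$. This is the unweighted absolute sum metric on discounted costs, and $H=\infty$. Our rule will change basic costs as well. It averages a finite family of candidate estimates, arranged in a tree.

**Lemma 5.1.** *A rooted tree with positive edge lengths $\omega_u$ is revealed one layer at a time. Suppose it is known to have at most $V$ nodes, all within distance $D$ of the root. Put $q=\max\{2,\ln V\}$ and $x^0=0$. As long as the layers are non-empty, one can choose a unit flow $x^N$ from the root to layer $N$, upon seeing that layer, so that*
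$$\sum_N\sum_u\omega_u|x^N_u-x^{N-1}_u|\le17q^2D .$$

This is a variant of known results on layered graph traversal. Bubeck et al. [5] and Bai et al. [2] use entropy, the latter obtaining a squared logarithm for unit lengths. Our flow minimizes a power regularizer of the kind used by Cosson and Massoulié [10]. We include a proof of the form we need. The main task is to find a small tree that contains a good estimate.

For an array $G$ and a sequence $h$ of vectors in $\mathbb R^S$, define
$$\Delta(G,h)_j\triangleq\begin{cases}(Mh)_j,&j\text{ basic},\\ \big(G_j+(Mh)_j\big)^+,&j\text{ non-basic}.\end{cases}$$

**Lemma 5.2.**

1. *Suppose $g^{N,v}\le G\le2B$ on the non-basic triples of $J_N$ for some $v\in[-B,B]^S$, and $\|h_n\|_\infty\le B$ for $n\le N+1$. Then adding $\Delta(G,h)$ to $c$ on $J_N$ gives a member of $\mathcal D_N$.*
2. *There is an $h$ with $\|h_n\|_\infty\le\min\{B,R\lambda^{-n}\}$ for all $n$ and $\|\Delta(g^\pi,h)\|_w\le4SAR$.*

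Fix a budget $r>0$ and an integer $K\ge2$, and consider periods $N$ with $NSA\le K$. Put $\eta_n\triangleq r\lambda^{-n}/K$ and
$$\mathcal H_n\triangleq\big\{h\in\eta_n\mathbb Z^S:\ \|h\|_\infty\le\min\{B,K\eta_n\}\big\}.$$

A *pattern of length $N$* is obtained from some $g^{N,v}$ by rounding each non-basic entry of period $n$ up to the set
$$\{2B\}\cup\{i\eta_n:\ i\in\mathbb Z,\ |i|\le3K\}.$$
Deleting its last period gives a pattern of length $N-1$, with terminal value $y_N^{N,v}$.

Layer $N$ of our tree consists of certain pairs $(G,h_{N+1})$, where $G$ is a pattern of length $N$ and $h_{N+1}\in\mathcal H_{N+1}$. For each pair, minimize the weighted norm of $\Delta(G,h)$ on $J_N$ over $h_n\in\mathcal H_n$, $n\le N$, and fix a minimizer. Keep the pair if the minimum is at most $4r$.

The parent of a kept pair is the root if $N=1$. Otherwise it consists of the shortened pattern and the minimizer's $h_N$. The edge to the parent carries the period-$N$ part of $\Delta(G,h)$. Its length is the weighted norm of that part, plus $r/K$.

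**Lemma 5.3.** *This tree has at most $K^{9S}$ nodes, all within distance $5r$ of the root. The vectors on any path from the root to layer $N$, added to $c$, give a member of $\mathcal D_N$. If $r\ge4SAR$, every layer $N$ with $NSA\le K$ is non-empty.*

**Theorem 5.4. Polylogarithmic revision:** *Suppose Assumption 3.1 holds and $w_n=\lambda^n$. Then there is a rule with ratio $O(S^3A\log^2(NSA))$ at every horizon $N$. The implied constant is absolute.*

The construction separates the cost-to-go into two parts. The correction $h$ has discounted size at most $R$, so a grid of polynomial resolution suffices for it. The terminal value $v$ may need arbitrarily fine resolution. However, it matters only through its position in an arrangement of polynomially many hyperplanes in $\mathbb R^S$.

## 6 Lower bounds with a fixed number of states

From now on, $w_n=\rho^n$ with $0<\rho<1$. We measure all costs, including $R$ and $\mathrm{Rev}_N$, in a small unit $\kappa>0$. This does not affect ratios.

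A *register instance* has states $0,1,\ldots,k,*$ and two actions. The policy always chooses action 1. States $1,\ldots,k$ are called *registers*. Period $n$ is specified by *gains* $\gamma_n\in[0,\lambda/\rho]^k$ and a *test* $\alpha_n\cdot z\le b_n$, where $\|\alpha_n\|_1\le\lambda/\rho$. Its data are as follows.

- Under either action, register $i$ stays in place with probability $\gamma_n(i)\rho/\lambda$.
- State $*$ moves to register $i$ with probability $\alpha_n(i)^+\rho/\lambda$ under action 1, and $\alpha_n(i)^-\rho/\lambda$ under action 2.
- All remaining probability goes to state 0, which is absorbing.
- Nominal costs are zero, except that $c_n(*,2)=\rho^{-n}b_n$.

Products $\gamma_nz$ are taken componentwise.

**Lemma 6.1.** *Consider the first $N$ periods of a register instance.*

1. *For each $d\in\mathcal D_N$, there are $z_1,\ldots,z_{N+1}\in\mathbb R^k$ such that, for $n\le N$,*
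$$z_n(i)-\gamma_n(i)z_{n+1}(i)=\rho^n\big(d_n(i,1)-d_n(0,1)\big),\tag{1}$$
$$\|z_n-\gamma_nz_{n+1}\|_\infty+(\alpha_n\cdot z_{n+1}-b_n)^+\le\delta_n(d).\tag{2}$$
2. *Given any $z_1,\ldots,z_{N+1}$ and a sufficiently small $\kappa$, these periods can be continued to an instance satisfying Assumption 3.1 with*
$$R\le\sum_{n=1}^N\Big(2\|z_n-\gamma_nz_{n+1}\|_1+(\alpha_n\cdot z_{n+1}-b_n)^+\Big).$$

Each construction below involves finitely many possible test sequences and trajectories. One $\kappa$, fixed in advance, therefore serves for all of them.

The algorithm of [14] always satisfies $\mathrm{Rev}_N\le2NR$, by the triangle inequality. This order cannot be improved.

**Proposition 6.2.** *For all $\lambda,\rho\in(0,1)$ and $N\ge3$, there is an instance with $S=3$, $A=2$ and $R>0$ on which every choice of optimal solutions to the truncations has $\mathrm{Rev}_N\ge(N-2)R/2$.*

**Theorem 6.3. Logarithmic lower bound:** *Let $w_n=\rho^n$, $S=5$, $A=2$ and $N\ge16$. At horizon $N$, every rule has ratio at least*
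$$\min\{1,\lambda/\rho\}^N\,\frac{\log_2N-4}{24}.$$

For $\rho\le\lambda$, this grows without bound. For $\rho>\lambda$ and large $H$, taking $N=\lfloor H/2\rfloor$ gives $(\lambda/\rho)^N=(1-1/H)^N\ge1/2$. The ratio is then $\Omega(\log H)$ at this and all later horizons.

In the proof, a cost change in a single period explains the policy. Two registers encode that period as a point on a parabola. Later tests disclose its address one bit at a time, which lets us apply the halving adversary familiar from online covering [7].

## 7 A polynomial lower bound

When $\rho<\lambda$, gains above one allow a register to be emptied cheaply and reused. A few states can then represent a much larger linear system.

Consider a list of at most $m$ linear inequalities in at most $m$ variables, with each row scaled to have absolute sum at most one. Some variables are designated *outputs*. A variable is *live* from its first occurrence to its last, and an output stays live to the end. A *request* is a further inequality on the outputs, scaled in the same way.

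**Lemma 7.1.** *Let $\rho<\lambda$, let $\tau$ be a positive integer, and put $L=(\lambda/\rho)^\tau$. Suppose at most $k$ variables are live at once. There is a register instance with $k$ registers and at most $m(\tau+2)$ periods, followed by one period per request, with these properties.*

1. *Each estimate $d$ reported once the list is complete yields a vector $\hat X$ that violates no listed inequality or issued request by more than $2\|d-c\|_w/L$. Its non-output coordinates are a fixed linear function of $d-c$, non-expansive from $\|\cdot\|_w$ to $\|\cdot\|_1$.*
2. *If $X$ satisfies the list and all requests, and $\kappa$ is sufficiently small, the instance has a continuation with $R\le2\|X\|_1$.*

We next construct the system. Fix $\ell\ge2$ and put $\epsilon\triangleq16^{-\ell-2}$. A *code of length $T$* consists of *digits* $\sigma_1,\ldots,\sigma_T\in[-1,1]$ and auxiliary variables satisfying
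$$\begin{gathered}\phi_j=\sigma_j+\epsilon\phi_{j+1},\qquad\psi_j=1+2\epsilon\theta_j+\epsilon^2\psi_{j+1},\\ |\theta_j-\phi_{j+1}|\le2(1-\sigma_j),\qquad|\theta_j+\phi_{j+1}|\le2(1+\sigma_j),\end{gathered}\tag{3}$$
for $j\le T$, where $\phi_{T+1}=\psi_{T+1}=0$. Its *label* is $(\phi_1,\psi_1)$.

The inequalities in (3) are McCormick's relaxation [16] of $\theta_j=\sigma_j\phi_{j+1}$. When all digits are $\pm1$, the label lies on a parabola. Sparse systems whose planar projections have exponentially many vertices are familiar from the study of the simplex method; see [13].

Take a complete 4-ary tree of height $\ell$. Each node $\nu$ of height $i$ has a code $\sigma^\nu$ of length $3^i$. Each non-root node has a second code $x^\nu$, of the same length and with the same label. If $\nu$ has children $\nu1,\ldots,\nu4$, we require, for $j\le3^{i-1}$,
$$W\begin{pmatrix}x_j^{\nu1}\\x_j^{\nu2}\\x_j^{\nu3}\\x_j^{\nu4}\end{pmatrix}=2\begin{pmatrix}\sigma^\nu_{3j-2}\\\sigma^\nu_{3j-1}\\\sigma^\nu_{3j}\end{pmatrix},\qquad W\triangleq\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}.\tag{4}$$

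The outputs are the two coordinates $(\phi,\psi)$ of the root's label. The request associated with signs $s_1,\ldots,s_t$ is
$$\psi-2\bar\phi\phi+\bar\phi^2\le4\epsilon^{2t},\qquad\bar\phi\triangleq\sum_{j\le t}\epsilon^{j-1}s_j.\tag{5}$$
For a solution $X$, let $X_{\rm leaf}\in\mathbb R^{4^\ell}$ list the digits $\sigma_1^\nu$ of the leaves.

**Lemma 7.2.**

1. *The system has $O(4^\ell)$ variables and inequalities. It can be listed with at most $6\ell+O(1)$ variables live at once.*
2. *For each $s\in\{\pm1\}^{3^\ell}$, some solution with entries bounded by 4 satisfies the requests of all prefixes of $s$.*
3. *For each $t\le3^\ell$, there is an $f_t\in\{\pm1\}^{4^\ell}$, independent of the signs, such that every solution satisfying (5) has $s_t\,f_t\cdot X_{\rm leaf}\ge2^{\ell-1}$.*

**Theorem 7.3. Polynomial lower bound:** *Let $w_n=\rho^n$ with $\rho<\lambda$, and let $N$ be sufficiently large in terms of $\lambda/\rho$. For $S=\lceil2\log_2N\rceil$ and $A=2$, every rule has ratio at least $N^{1/7}$ at horizon $N$. Hence no bound polynomial in $S$, $A$ and $\log N$ is possible.*

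The adversary chooses each sign against the current estimate, as in the Hadamard lower bound of [6, Lemma 5.4]. A direct implementation of that bound would keep one register per coordinate. The codes let two outputs control $4^\ell$ coordinates through only $O(\ell)$ registers. Each of $3^\ell$ requests forces revision of order $2^\ell$, whereas $R=O(4^\ell)$.

Our bounds separate the three regimes but do not determine the exact rates. At $\rho=\lambda$, a factor $\log N$ remains. For $\rho<\lambda$, we know neither the best exponent nor whether polynomial growth occurs with a fixed number of states. We have also not optimized running times: the rule of Section 5 handles up to $(NSA)^{O(S)}$ candidates.

## Supplementary material: proofs

### Proofs for Section 3

**Proof of Lemma 3.2.** Route each switch through $c$. Going from $c$ to the first reported estimate of the $i$th rule, and then following that rule, costs at most $b_i$. Returning to $c$ also costs at most $b_i$. ∎

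**Proof of Proposition 3.3.** The new rule reports $c$ while $R_N=0$, and then follows the old rule. Skipping initial estimates does not increase revision. If $R=0$, we are done.

Suppose $R>0$. For each $N$, put $t_n=(1-\lambda^{N+1-n})^+$ and
$$\eta_N=2\bar cSA\sum_nw_n(1-t_n).$$
Dominated convergence gives $\eta_N\to0$. At the first $N$ with $\eta_N\le\varepsilon R_N$, take an optimal solution $(y,d)$ of $(\mathrm{INV}^N)$. For $n\le N$, set
$$y'_n=t_ny_n,\qquad d'_n(s,a)=t_nd_n(s,a)+\lambda(t_n-t_{n+1})\sum_{s'}p_n(s'|s,a)y_{n+1}(s'),$$
and set both to zero for $n>N$.

Then $d'-My'$ equals $t_n(d-My)$ in period $n\le N$ and vanishes afterwards. Since $\lambda(t_n-t_{n+1})B=1-t_n$ for $n\le N$, we have $|d'_n|\le\bar c$ and $|d'_n-d_n|\le2\bar c(1-t_n)$ in every period. Thus $d'$ is feasible to $(\mathrm{INV})$ whatever the future data, and $\|d'-c\|_w\le R_N+\eta_N\le(1+\varepsilon)R$.

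From period $N$ onward, report the truncations of $d'$. They converge to $d'$. Routing the switch through $c$ gives the revision bound. ∎

**Proof of Proposition 3.4.** Fix a horizon $m$. Put $K=\max\{3,mSA\}$ and $\beta=1+1/\ln K$. Represent a cost $d$ by the vector $u$ with entries $w_n(d_j-c_j)$, $j\in J_m$. In period $N\le m$, report the $u^N$ that minimizes $\|u\|_\beta$ over $\mathcal D_N$.

This vector also minimizes $\|u\|_\beta$ over the convex set of vectors whose truncation lies in $\mathcal D_N$, and that set contains $u^{N+1}$. For $1<\beta\le2$, the function $\|u\|_\beta^2/(2(\beta-1))$ is 1-strongly convex for $\|\cdot\|_\beta$ [19, Lemma 17]. Hence
$$(\beta-1)\|u^{N+1}-u^N\|_\beta^2\le\|u^{N+1}\|_\beta^2-\|u^N\|_\beta^2 .$$
We have $u^0=0$, $\|u^N\|_\beta\le R$, and $\|u\|_1\le e\|u\|_\beta$. Summing and applying Cauchy–Schwarz gives $\mathrm{Rev}_m\le e\sqrt{m\ln K}\,R$. Apply Lemma 3.2 with $m=1,2,4,\ldots$. ∎

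### Proofs for Section 4

**Proof of Lemma 4.1.** On basic triples, $Mh=d-c$. Thus $\|h_n\|_\infty\le\delta_n(d)/w_n+\lambda\|h_{n+1}\|_\infty$. Iterating proves the first claim, because $h$ is bounded.

Denote its right-hand side by $E_n$. The entries of $Mh$ in period $n$ are bounded by $E_n+\lambda E_{n+1}\le2E_n$. Exchanging the order of summation gives $\sum_nw_nE_n\le HR$. On non-basic triples, $g^\pi\le d-c-Mh$. Since $H\ge1$,
$$\|(g^\pi)^+\|_w\le R+2S(A-1)HR\le2SAHR.\qquad∎$$

**Proof of Lemma 4.2.** Apply Helly's theorem to the convex sets $\{v\in[-B,B]^S:g_j^{N,v}\le\xi_j\}$. They have a common point if and only if every collection of at most $S+1$ of them does.

For a fixed collection, this condition describes a projection of a polyhedron onto at most $S+1$ coordinates of $\xi$. The projection is non-empty and closed under increasing coordinates. Its defining inequalities therefore have non-negative coefficients. ∎

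**Proof of Theorem 4.3.** Start with $\xi=0$, and put $u_j=w_n\xi_j$ and $k=S+1$. In period $N$, go through the inequalities of Lemma 4.2. Normalize a violated one as $\sum_j\alpha_ju_j\ge1$. Until it holds, raise each variable in its support at rate
$$\dot u_j=\alpha_ju_j+1/k.$$
Satisfied inequalities stay satisfied, so this ends with $\xi\in\Xi_N$. Report $c_j+\min\{\xi_j,2B\}$ on non-basic triples and $c_j$ on basic ones. This cost is bounded by $1+2B\le\bar c$, and some $y^{N,v}$ certifies that it lies in $\mathcal D_N$.

The total revision is at most $\sum_ju_j$, which grows at rate at most 2. To bound the duration of the process, put $u^\circ_j=2w_n(g_j^\pi)^+$ and
$$\Phi=\sum_{j:\,u_j^\circ>0}u_j^\circ\ln\big(1+k\min\{u_j/u_j^\circ,1\}\big).$$

The truncations of $(g^\pi)^+$ belong to every $\Xi_N$, so $\sum_j\alpha_ju^\circ_j\ge2$. While the inequality is violated, indices with $u_j\ge u_j^\circ$ contribute less than 1 to this sum. The remaining indices contribute more than 1. Each remaining index in the support increases $\Phi$ at rate
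$$\frac{1+k\alpha_ju_j}{1+ku_j/u_j^\circ}\ge\min\{1,\alpha_ju_j^\circ\}.$$
Thus $\dot\Phi\ge1$. Since $0\le\Phi\le\|u^\circ\|_1\ln(1+k)$, the total revision is at most $4\ln(S+2)\|(g^\pi)^+\|_w$. Apply Lemma 4.1. ∎

### Proofs for Section 5

**Proof of Lemma 5.1.** Identify each edge with its lower endpoint. Give each node $u$ of the current layer a *resistance* $Z_u\in[0,\infty]$, with at least one of them finite. For an earlier node $v$ and its children $u$, define
$$Z_v^{-q}=\sum_u(\omega_u+Z_u)^{-q},\qquad x_u=x_v\Big(\frac{Z_v}{\omega_u+Z_u}\Big)^q.$$
The root has flow 1, and nodes of infinite resistance have flow 0. Let $x^N$ be the flow when all resistances in layer $N$ are zero.

To pass to layer $N+1$, raise the resistances in layer $N$ continuously, one at a time, to the values determined by their children. A childless node is raised to infinity. The flow on the old edges changes continuously from $x^N$ to $x^{N+1}$. Over the entire process, the root's resistance is non-decreasing. It never exceeds $D$, because $Z_v\le\omega_u+Z_u$.

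Consider raising one resistance $t$. Number the nodes on the path from the root to that node by $0,\ldots,k$, and use primes for derivatives in $t$. Each fraction $x_i/x_{i-1}$ is non-increasing, so $x_i'\le0$. Differentiating the recursion gives $Z_i'=(x_k/x_i)^{1+1/q}$.

Put $U_i=Z_ix_i^{1/q}$. Then $U_{i-1}=U_i+\omega_ix_i^{1/q}$, and consequently
$$U_0'=x_k^{1+1/q},\qquad U_i'-U_{i-1}'=\frac{\omega_i|x_i'|}{q\,x_i^{1-1/q}},\qquad 0\le U_i'\le\frac{x_k^{1+1/q}}{x_i}.$$
A branch leaving the path at node $i$ receives a fixed multiple of $U_i^q$. Hence flow decreases only on the path. Using $1\ge x_1\ge\cdots\ge x_k$ and summation by parts,
$$\begin{aligned}\sum_{i=1}^k\omega_i|x_i'|&=q\sum_{i=1}^kx_i^{1-1/q}(U_i'-U_{i-1}')\\ &\le q\,x_k^{1+1/q}\Big(x_k^{-1/q}+\int_{x_k}^1(1-1/q)\,s^{-1-1/q}\,ds\Big)\le q^2x_k.\end{aligned}$$

We also have $tx_k^{1/q}=U_k\le U_0\le D$. Distinguishing whether $x_k\ge e^{-q}$ gives
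$$x_k\le e\,U_0'+\min\{e^{-q},(D/t)^q\}.$$
The first term integrates to at most $eD$ over the entire process. The second integrates to at most $2e^{1-q}D$ per node, and there are at most $e^q$ nodes. The length-weighted decreases of flow thus total at most $3eq^2D$.

The increases exceed the decreases by the final value of $\sum_u\omega_ux_u$, which is at most $D$. The total variation is therefore at most $(6eq^2+1)D\le17q^2D$. ∎

**Proof of Lemma 5.2.** For part 1, use the certificate $y^{N,v}+h$, whose entries are bounded by $2B$. It satisfies the required equalities and inequalities by the definition of $\Delta$. The resulting costs are bounded by $1+2B+(1+\lambda)B=4B$.

For part 2, start with $h$ from Lemma 4.1. Then $\lambda^n\|h_n\|_\infty\le R$, and $|\Delta(g^\pi,h)|\le|d-c|$ entrywise. If $\|h_n\|_\infty\le B$ for all $n$, we are done.

Otherwise let $m$ be the first period in which this fails, so that $\lambda^mB<R$. Replace $h_n$ by $-y_n^\pi$ for all $n\ge m$. Both bounds on $h$ now hold. From period $m$ onward, $g^\pi+Mh=-c$, so these periods contribute at most $SA\lambda^mB\le SAR$. If $m>1$, each weighted entry in period $m-1$ changes by at most $2R$. The total is at most $R+3SAR\le4SAR$. ∎

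**Proof of Lemma 5.3.** The period-$N$ part of $\Delta(G,h)$ involves only that period of $G$ and the vectors $h_N,h_{N+1}$. By the principle of optimality, the parent of a kept pair is kept, and the vectors on a path add up to $\Delta(G,h)$ for a minimizing $h$. This proves the distance bound. Lemma 5.2 gives feasibility.

A pattern is determined by which of at most $K(6K+1)$ closed affine inequalities $v$ satisfies. Any $m$ such inequalities in $\mathbb R^S$ have at most $\sum_{i\le S}\binom mi\le(m+1)^S$ outcomes. Indeed, choose one point for each outcome and relax the inequalities slightly. The chosen points then lie in distinct open cells of a hyperplane arrangement.

There are consequently at most $(7K^2)^S$ patterns of each length. Also, $|\mathcal H_n|\le(3K)^S$, and there are at most $K/2$ layers. The number of nodes is at most $K(21K^3)^S\le K^{9S}$.

Suppose $r\ge4SAR$. Take $h$ from Lemma 5.2, and round it toward zero to $\hat h_n\in\mathcal H_n$. Let $G$ be the pattern of $g^\pi$. Since $\lambda\eta_{n+1}=\eta_n$, the entries in period $n$ satisfy
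$$|M\hat h-Mh|\le2\eta_n,\qquad|Mh|\le2K\eta_n,\qquad|M\hat h|\le2K\eta_n.$$

For a non-basic $j$, we have $g_j^\pi+(Mh)_j\le r\lambda^{-n}=K\eta_n$, so $g_j^\pi\le3K\eta_n$. If $g_j^\pi\ge-3K\eta_n$, rounding raises it by at most $\eta_n$. Otherwise $G_j=-3K\eta_n$ and $\Delta(G,\hat h)_j=0$.

Rounding therefore increases the weighted absolute value of each entry of $\Delta$ by at most $3r/K$. There are at most $K$ entries, so $(G,\hat h_{N+1})$ is kept. ∎

**Proof of Theorem 5.4.** For fixed $(r,K)$, layer $N$ depends only on the first $N$ periods. Apply Lemma 5.1, and report $c$ plus the sum of the edge vectors weighted by $x^N$. This is a convex combination of members of $\mathcal D_N$. The total revision is $O(rS^2\ln^2K)$ for as long as this auxiliary rule is defined.

The full rule reports $c$ while $R_N=0$. It then sets $r$ to the first positive $R_N$ and sets $K=2$. In each period, it squares $K$ until $K\ge NSA$, and then doubles $r$ until layer $N$ is non-empty.

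By Lemma 5.3, we always have $r\le8SAR$. We also have $K\le(NSA)^2$. Each change of parameters at least doubles $r\ln^2K$, so Lemma 3.2 completes the proof. ∎

### Proofs for Section 6

**Proof of Lemma 6.1.** Let $y$ certify $d$, and put $z_n(i)=\rho^n(y_n(i)-y_n(0))$. Subtracting the equality for state 0 from that for register $i$ gives (1). Comparing the two actions in state $*$ gives
$$\alpha_n\cdot z_{n+1}-b_n\le\rho^n\big(d_n(*,2)-c_n(*,2)-d_n(*,1)\big).$$
This inequality and (1) involve different entries of $d-c$, which proves (2).

For part 2, send every state to 0 after period $N$. Let all later costs vanish, except that $c_{N+1}(i,a)=\rho^{-N-1}z_{N+1}(i)$ for each register $i$ and both actions. For $n\le N$, set
$$d_n(i,a)=\rho^{-n}\big(z_n(i)-\gamma_n(i)z_{n+1}(i)\big)$$
for both actions, and raise $c_n(*,2)$ by $\rho^{-n}(\alpha_n\cdot z_{n+1}-b_n)^+$. Leave all other costs unchanged.

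The costs-to-go are $y_n(0)=0$ and $y_n(i)=\rho^{-n}z_n(i)$ for $n\le N+1$. Action 1 is therefore optimal everywhere. Only finitely many entries are non-zero, so all bounds hold when $\kappa$ is small. ∎

In the next two proofs, every gain equals $\gamma=\min\{1,\lambda/\rho\}$, and $\zeta_n\triangleq\gamma^nz_n$. Any test on $\zeta_{n+1}$ whose coefficients have absolute sum at most one is admissible. By (2),
$$\|\zeta_n-\zeta_{n+1}\|_\infty+(\text{violation of test }n)\le\delta_n(d).\tag{6}$$

**Proof of Proposition 6.2.** Use one register and the tests $\theta_n(1+(-1)^n\zeta_{n+1})\le0$, where
$$\theta_1=\frac16,\qquad\theta_2=\frac16+\frac1{6N},\qquad\theta_n=\frac1{3N}\quad(3\le n\le N).$$
These numbers sum to less than $2/3$. The trajectory $\zeta\equiv0$ gives a continuation with $R\le2/3$.

For $2\le m\le N$, put $F_m(\zeta)=\sum_{n\le m}\theta_n(1+(-1)^n\zeta)^+$. Its slope on $[-1,1]$ is $(-1)^m/(6N)$. Its unique minimizer is $(-1)^{m+1}$, and its minimum is positive. By (6), every $d\in\mathcal D_m$ satisfies
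$$\|d-c\|_w\ge F_m(\zeta_2)+\frac13\sum_{n\le m}|\zeta_n-\zeta_{n+1}|.$$

Lemma 6.1 with a constant trajectory gives $R_m\le\min F_m$. For an optimal $d$, the trajectory is therefore constant at $(-1)^{m+1}$, and (6) is tight in every period. Hence $\delta_1(d)=1/3$ for even $m$, and $\delta_1(d)=0$ for odd $m$. It follows that $\mathrm{Rev}_N\ge(N-2)/3$. ∎

**Proof of Theorem 6.3.** Put $T=\lfloor\log_2N\rfloor-3$. For a word $\nu\in\{\pm1\}^t$ with $1\le t\le T$, define
$$\phi_\nu=\sum_{i\le t}4^{-i}\nu_i,\qquad Q_\nu(\phi,\psi)=16^t(\psi-2\phi_\nu\phi+\phi_\nu^2).$$
For a word $\mu$ of length $T$, we have $Q_\nu(\phi_\mu,\phi_\mu^2)=16^t(\phi_\mu-\phi_\nu)^2$. This lies in $[0,1/9]$ if $\nu$ is a prefix of $\mu$, and is at least 1 otherwise. The linear coefficients of $Q_\nu$ have absolute sum at most $\Lambda=2\cdot16^T$. Put $L=15T\Lambda$, and use three registers $\zeta=(u,L\phi,L\psi)$.

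*The tests.* First traverse the binary tree of words depth-first. On entering and on leaving each non-empty word $\nu$, spend one period on the respective test
$$\tfrac12(u-Q_\nu)\le0,\qquad\tfrac12(1-u-Q_\nu)\le0.$$
Let $I_\nu$ be the interval of periods from entry to exit, inclusive. The empty word is assigned the whole traversal. The *mass* of $\nu$ under an estimate $d$ is $\sum_{n\in I_\nu}\delta_n(d)$. The intervals of two siblings are disjoint subsets of their parent's interval.

Then play $T$ rounds, starting from the empty word. In each round, move to a child $\nu$ of least mass under the current estimate, and issue the test
$$(L/\Lambda)(Q_\nu-1/9)\le0.$$
Altogether, this uses at most $2^{T+3}\le N$ periods.

*The optimal value.* Let $\mu$ be the final word. Hold $(\phi,\psi)$ at $(\phi_\mu,\phi_\mu^2)$, and let $u$ jump from 0 to 1 between the entry and exit tests of $\mu$. Every test holds. Lemma 6.1 gives a continuation with $R\le2\gamma^{-N}$.

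*The revision.* If some estimate has $\|d-c\|_w>T$, then $\mathrm{Rev}_N>T$. Otherwise, consider the estimate after round $t$, with current word $\nu$. By (6), the last test gives $Q_\nu\le1/9+1/15$ at the end of the trajectory, and $Q_\nu$ varies along the trajectory by at most $1/15$. Thus $Q_\nu<1/4$ throughout.

Writing $I_\nu=[n_1,n_2]$, we obtain
$$u_{n_1+1}\le\tfrac14+2\delta_{n_1},\qquad u_{n_2+1}\ge\tfrac34-2\delta_{n_2},\qquad u_{n_2+1}-u_{n_1+1}\le\sum_{n\in I_\nu}\delta_n.$$
The mass $m_t$ of $\nu$ is therefore at least $1/6$. Before the round, it was at most $m_{t-1}/2$, where $m_0$ is the total mass after the traversal. Hence
$$\mathrm{Rev}_N\ge m_0+\sum_{t=1}^T(m_t-m_{t-1}/2)\ge T/12.$$
In either case, the ratio is at least $\gamma^NT/24$. ∎

### Proofs for Section 7

**Proof of Lemma 7.1.** Put $\Gamma=\lambda/\rho$. Spend one period on each inequality or request, using it as the test with its right-hand side multiplied by $L$.

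At a variable's first occurrence, assign it an unoccupied register, with gain 0 in that period. Afterwards, the register has gain 1. After the last occurrence of a non-output variable, *retire* it: give its register gain $\Gamma$ for $\tau$ periods, and then gain 0 for one period. Variables are retired one at a time, using the trivial test $0\le0$. Unoccupied registers have gain 0. The list takes at most $m(\tau+2)$ periods.

For part 2, let each unoccupied register hold 0. Let the register assigned to $X_j$ hold $LX_j$, from its first test until retirement begins. During retirement, divide its value by $\Gamma$ in each of the first $\tau$ periods. The only non-zero residual $z_n(i)-\gamma_n(i)z_{n+1}(i)$ for this variable occurs in the last retirement period, where it equals $X_j$. Lemma 6.1 gives the claim.

For part 1, take the trajectory of Lemma 6.1. Read each output as the final value of its register, divided by $L$. If variable $j$ occupies register $i$ and its retirement begins in period $n$, put $\hat X_j=z_n(i)/L$. By (1),
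$$\hat X_j=\sum_{t=0}^\tau\Gamma^{t-\tau}\rho^{n+t}\big(d_{n+t}(i,1)-d_{n+t}(0,1)\big).$$
Different variables use disjoint sets of periods, so this map is non-expansive.

By (2), the value of a register at any test involving variable $j$ is within $\|d-c\|_w$ of $L\hat X_j$. The test itself is violated by at most $\|d-c\|_w$. Dividing by $L$ proves the violation bound. ∎

**Proof of Lemma 7.2.**

*Part 1.* The size is $O(\sum_i4^{\ell-i}3^i)=O(4^\ell)$. Visit the nodes depth-first. At $\nu$, list the constraints of $\sigma^\nu$, those of its children's $x$-codes, and (4). Advance together through three digits of $\sigma^\nu$ and one digit of each child.

Apart from $O(1)$ variables, only the root's label and the labels of nodes awaiting a visit are live. At most $3\ell+1$ nodes are waiting.

*Part 2.* The map $W/2$ sends the vectors
$$(-1,1,1,1),\quad(1,-1,1,1),\quad(1,1,-1,1),\quad(1,1,1,-1)$$
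to the four sign vectors whose first entry is 1. Thus it maps these vectors and their negatives onto $\{\pm1\}^3$.

Give the root the digits $s$. Use these preimages to choose sign vectors $x^\nu=\sigma^\nu$ down the tree. In every code, put $\theta_j=\sigma_j\phi_{j+1}$ and $\psi_j=\phi_j^2$. Since $|\phi_j|\le2$, this satisfies (3), with all entries bounded by 4. The left-hand side of (5) equals $(\phi-\bar\phi)^2\le4\epsilon^{2t}$.

*Part 3.* Define the *defect* of a digit vector at position $t$ by
$$E_t(\sigma)=\sum_j\epsilon^{2(j-t)}(1-\sigma_j^2).$$
We first establish three facts.

**(a) A label determines the defect approximately.** The identity
$$\theta_j-\sigma_j\phi_{j+1}=\frac{1+\sigma_j}2(\theta_j-\phi_{j+1})+\frac{1-\sigma_j}2(\theta_j+\phi_{j+1})$$
and (3) give $|\theta_j-\sigma_j\phi_{j+1}|\le2(1-\sigma_j^2)$. Moreover,
$$\psi_j-\phi_j^2=1-\sigma_j^2+2\epsilon(\theta_j-\sigma_j\phi_{j+1})+\epsilon^2(\psi_{j+1}-\phi_{j+1}^2).$$
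Iterating yields
$$(1-4\epsilon)E_t(\sigma)\le\epsilon^{-2(t-1)}(\psi_1-\phi_1^2)\le(1+4\epsilon)E_t(\sigma).\tag{7}$$

**(b) Small defects make digit $t$ readable.** Suppose $1\le K\le1/(12\epsilon)$, and suppose two digit vectors satisfy
$$E_t(\sigma),E_t(\sigma')\le K,\qquad\Big|\sum_j\epsilon^{j-1}(\sigma_j-\sigma_j')\Big|\le2\epsilon^t.$$
We claim that $|\sigma_t-\sigma_t'|\le6K\epsilon$.

For $j<t$, both $|\sigma_j|$ and $|\sigma_j'|$ are at least $1-K\epsilon^{2(t-j)}\ge1/2$. Let $i\le t$, and suppose the signs agree at all positions before $i$. Then $|\sigma_j-\sigma'_j|\le K\epsilon^{2(i-j)}$ for $j<i$. Isolating the $i$th term of the sum gives
$$|\sigma_i-\sigma_i'|\le2\epsilon+K\sum_{j<i}\epsilon^{i-j}+2\sum_{j>i}\epsilon^{j-i}\le6K\epsilon\le\tfrac12.$$
If $i<t$, the signs agree at $i$ as well. Induction proves the claim.

**(c) Equation (4) passes small defects to the children.** Suppose $x\in[-1,1]^4$, $\sigma\in[-1,1]^3$ and $Wx=2\sigma$. Let $\bar\sigma$ be a nearest sign vector to $\sigma$, and let $\bar x$ be its preimage from part 2. With $\chi=(1,-1,-1,1)$ spanning the kernel of $W$, we have
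$$x-\bar x=\tfrac12W^{\mathsf T}(\sigma-\bar\sigma)+b\chi$$
for some scalar $b$.

Each entry of the first term is bounded by $\|\sigma-\bar\sigma\|_1/2$. Also, $\bar x_i(x_i-\bar x_i)\le0$ for all $i$, and $\bar x_i\chi_i$ takes both signs. It follows that $|b|\le\|\sigma-\bar\sigma\|_1/2$. Hence
$$1-x_i^2\le2|x_i-\bar x_i|\le2\|\sigma-\bar\sigma\|_1\le2\sum_{j=1}^3(1-\sigma_j^2).$$

Now put $t'=\lceil t/3\rceil$. If $j<t'$ and $3j-2\le j'\le3j$, then $t-j'\ge t'-j$. Positions $j\ge t'$ contribute at most 2 to a defect at $t'$. Therefore each child $\mu$ of $\nu$ satisfies
$$E_{t'}(x^\mu)\le2+2E_t(\sigma^\nu).\tag{8}$$

We now combine these facts. Request (5) reads $(\psi-\phi^2)+(\phi-\bar\phi)^2\le4\epsilon^{2t}$. By (7), the root has defect at most 1 at position $t$, and $|\phi-\bar\phi|\le2\epsilon^t$. Applying (b) with $\sigma'=(s_1,\ldots,s_t,0,\ldots,0)$ shows that the root's $t$th digit is within $6\epsilon$ of $s_t$.

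Put $t_\ell=t$ and $t_{i-1}=\lceil t_i/3\rceil$. If a node of height $i$ has $\sigma$-defect at most $K$ at $t_i$, where $K\ge1$, then (8) bounds its children's $x$-defects at $t_{i-1}$ by $4K$. By (7), their $\sigma$-defects are at most $8K$. All these defects are thus at most $8^\ell\le1/(12\epsilon)$. By (b), every non-root node of height $i$ satisfies
$$|x^\nu_{t_i}-\sigma^\nu_{t_i}|\le\eta\triangleq6\cdot8^\ell\epsilon.$$

By (4), the digit $\sigma^\nu_{t_i}$ is therefore within $2\eta$ of half a signed sum of its four children's digits $\sigma^{\mu}_{t_{i-1}}$. The signs depend only on $t_i$. Expanding from the root to the leaves gives a sign vector $f_t$ with
$$|2^{-\ell}f_t\cdot X_{\rm leaf}-s_t|\le6\epsilon+2\eta(2^\ell-1)\le2^{\ell+1}\eta=\frac{12}{256}<\frac12.\qquad∎$$

**Proof of Theorem 7.3.** We use the following consequence of [18, Theorem 10.5]. Let $P$ be an integer matrix with $m$ columns and all subdeterminants bounded by $D$ in absolute value. If $PX\le b$ is feasible and $\hat X$ violates no row by more than $\eta$, then $\hat X$ is within $mD\eta$ of a solution in the maximum norm.

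Apply this to our system together with any one request, which is feasible by Lemma 7.2. After clearing denominators, each of the $O(4^\ell)$ original rows has $O(1)$ non-zero entries, of size $2^{O(\ell)}$. The request has two entries, of size $2^{O(\ell3^\ell)}$. Hadamard's inequality therefore gives a constant $C_\ell=2^{O(\ell4^\ell)}$, common to all requests, with the following property. A vector that violates the scaled rows by at most $\eta$ is within $C_\ell\eta$ of a solution in $\|\cdot\|_1$.

In Lemma 7.1, choose the least $\tau$ with $L\ge2\cdot6^\ell C_\ell$. Then $\tau=O(\ell4^\ell)$. The system and $3^\ell$ requests take at most $C\ell16^\ell$ periods, where $C\ge1$ depends only on $\lambda/\rho$. They use $6\ell+O(1)$ states.

For $t=1,\ldots,3^\ell$, choose $s_t$ so that the current estimate has $s_tf_t\cdot\hat X_{\rm leaf}\le0$, and issue request (5). If some estimate has $\|d-c\|_w>6^\ell$, the total revision exceeds $6^\ell$.

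Otherwise, the vector $\hat X$ after each request is within $\|\cdot\|_1$-distance 1 of a solution satisfying that request. Lemma 7.2 gives
$$s_tf_t\cdot\hat X_{\rm leaf}\ge2^{\ell-1}-1\ge2^{\ell-2}.$$
By non-expansiveness, each request forces revision at least $2^{\ell-2}$. In either case, the total revision is at least $6^\ell/4$.

Lemmas 7.1 and 7.2 give a continuation with $R=O(4^\ell)$. The ratio is therefore $\Omega((3/2)^\ell)$.

Finally, given a large $N$, take the largest $\ell$ with $C\ell16^\ell\le N$. The number of states is at most $\frac32\log_2N+O(1)$, and unoccupied registers bring it to $\lceil2\log_2N\rceil$. Since $N<C(\ell+1)16^{\ell+1}$ and $(3/2)^7>16$, the ratio is at least $N^{1/7}$ for all sufficiently large $N$. ∎

## References

[1] R K Ahuja and J B Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[2] X Bai, C Coester, and R Cosson. Unweighted layered graph traversal: passing a crown via entropy maximization. arXiv:2404.16176, 2024.

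[3] O Besbes, Y Fonseca, and I Lobel. Contextual inverse optimization: offline and online learning. arXiv:2106.14015, 2021.

[4] S Bhattacharya, N Buchbinder, R Levin, and T Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

[5] S Bubeck, C Coester, and Y Rabani. Shortest paths without a map, but with an entropic regularizer. arXiv:2202.04551, 2022.

[6] S Bubeck, B Klartag, Y T Lee, Y Li, and M Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999, 2018.

[7] N Buchbinder and J Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

[8] T C Y Chan, R Mahmood, and I Y Zhu. Inverse optimization: theory and applications. arXiv:2109.03920, 2021.

[9] Chasing nested convex bodies optimally. Preprint, arXiv:2612.21049, 2026.

[10] R Cosson and L Massoulié. Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.

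[11] Z Erkin, M D Bailey, L M Maillart, A J Schaefer, and M S Roberts. Eliciting patients' revealed preferences: an inverse Markov decision process approach. *Decision Analysis*, 7(4):358–365, 2010.

[12] J Friedman and N Linial. On convex body chasing. *Discrete & Computational Geometry*, 9(3):293–321, 1993.

[13] B Gärtner, C Helbling, Y Ota, and T Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[14] A Ghate. Inverse optimization in countably infinite linear programs. *Operations Research Letters*, 43(3):231–235, 2015.

[15] A Gupta and V Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4):998–1011, 2014.

[16] G P McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Mathematical Programming*, 10:147–175, 1976.

[17] S Nourollahi and A Ghate. Inverse optimization in minimum cost flow problems on countably infinite networks. *Networks*, 73(3):292–305, 2019.

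[18] A Schrijver. *Theory of Linear and Integer Programming*. John Wiley and Sons, Chichester, UK, 1986.

[19] S Shalev-Shwartz. *Online learning: theory, algorithms, and applications*. PhD thesis, The Hebrew University of Jerusalem, 2007.
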